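# A Polylog Average Time Parallel Maxflow Algorithm for Every Graph with Smooth Random Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maxflow problem with binary capacities is P-complete. We show that on every directed graph of size $m$ it can be solved exactly in $O(\log^2 m)$ average time, provided that the capacities are independent and smooth. The algorithm is randomized, never errs and uses polynomially many processors. The capacities may have polynomially many bits. Smoothness covers identically distributed capacities with any log-concave law, and arbitrary capacities in $[0,C]$ plus uniform noise of width $C/m^{O(1)}$. Sibeyn's average time bound required a random graph and grew linearly with $\log C$. We obtain the same time for minimum-cost maxflow when capacities and costs are independent and spread over their ranges.

We also determine how much noise is needed. For every additive noise law with nonincreasing probabilities we give a number $\kappa$ such that $O((\kappa+1)\log^2 m)$ average time suffices, while the perturbed networks can still evaluate monotone circuits with $\Omega(\kappa/\log\kappa)$ gates.

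## 1 Introduction

This paper gives a parallel maxflow algorithm that is fast on average when an adversary chooses the graph and only the capacities are random. We first describe the problem and the idea of the algorithm. Section 2 derives the main theorems from the specifications of three procedures and then supplies these procedures. Section 3 treats costs and shows that conditions on the capacities are needed. Background results are collected in the appendix.

Throughout, $m\ge3$ bounds both the number of vertices and the number of edges. Parallel edges are allowed, loops are not. Input numbers are integers of $m^{O(1)}$ bits. The machine is a CREW PRAM with $m^{O(1)}$ processors and words of $O(\log m)$ bits, so arithmetic on long numbers is charged for. Our algorithms toss coins but always return a correct answer. The average time $T_{\rm av}$ is taken over the input and the coins.

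### 1.1 The maxflow problem

A network is a directed graph with a source $s$, a sink $t$ and capacities $c_e\ge0$. As in [20], a *preflow* is any vector $f$ with $0\le f\le c$. Its balance $b_v(f)$ at a vertex $v$ is inflow minus outflow. We put
$$\mathrm{val}(f)=-b_s(f),\qquad B(f)=\sum_{v\ne s,t}|b_v(f)|.$$
A *flow* is a preflow with $B(f)=0$.

A *cut* is a vertex set $U$ with $s\in U$ and $t\notin U$. Its capacity $\mathrm{cap}(U)$ is the total capacity of the edges leaving it. The least capacity $F$ of a cut is the value of a maxflow. The *surplus* of a cut is $\mathrm{sur}(U)=\mathrm{cap}(U)-F$, and the *gap* of a flow is $\mathrm{gap}(f)=F-\mathrm{val}(f)$.

An edge $e=(u,v)$ gives a forward *arc* $(u,v)$ with residual $c_e-f_e$ and a backward arc $(v,u)$ with residual $f_e$. At most $m$ arcs leave a cut $U$. If $f$ is a flow, their residuals add up to
$$r_f(U)=\mathrm{sur}(U)+\mathrm{gap}(f).\tag{1}$$

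The maxflow problem is P-complete [8]. With polynomially bounded capacities it is in RNC [12, 14], and scaling [6] then gives a time that is linear in the number of bits, up to logarithmic factors. The best published time bound that does not depend on the size of the capacities is $\tilde O(m)$ [10, 15].

Sibeyn [20] set out to find an algorithm with polylog *average* time. For random graphs with $n$ vertices, average degree at least $\log^3n$ and capacities not far above their mean $C$, he obtained $O((\log C+\log^4n)\log n/\log(m/n))$. He called this bound pseudo-polylog, because of the term $\log C$. That term is polynomially large for the long capacities on which P-completeness rests. His analysis also uses the fact that the mincut of such a graph lies next to $s$ or $t$. Other average case results for maxflow [9, 11] likewise concern random graphs. We remove both the term $\log C$ and the assumption on the graph.

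### 1.2 Approach and results

The algorithm rests on two observations.

- If all cuts that are still candidates for the mincut have nearly equal capacity, then saturating all of them at once gives a nearly balanced preflow.
- With smooth random capacities, the surpluses of the cuts have on average only a constant number of different orders of magnitude.

We therefore repeat three steps.

1. Reduce the gap by a polynomial factor, using a network with small capacities.
2. Saturate every edge that leaves a candidate cut.
3. Balance the resulting preflow by proportional reductions.

Steps 2 and 3 skip any range of magnitudes that contains no surplus, however many bits it spans.

**Definition 1** *Independent capacities are $(a,\varphi)$-smooth, where $\varphi\ge1$, if there are numbers $\mu\ge0$, $\sigma\ge1$ and a set $A$ of at most $a$ integers such that for every edge $e$*
$$E\big[\,|c_e-\mu|\cdot 1_{c_e\notin A}\big]\le\sigma,\tag{2}$$
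$$P(c_e=x)\le\varphi/\sigma\quad\text{for all }x\notin A.\tag{3}$$
*They are smooth if $a=O(1)$ and $\varphi=m^{O(1)}$.*

Different edges may have different laws. Arbitrary integers in $[0,C]$ plus uniform noise of width $C/m^{O(1)}$ are smooth, which is the setting of smoothed analysis [21]. Identically distributed capacities with any log-concave law are smooth too (lemma 11). Examples are the uniform, binomial, Poisson, geometric and rounded half-normal laws, with any parameters. Deleting edges independently only adds $0$ to $A$, so random graphs are included.

We prove the following.

- On every graph, smooth capacities give $T_{\rm av}=O(\log^2m)$ (theorem 2). The algorithm need not know their laws.
- The same time holds for minimum-cost maxflow, if capacities and costs are independent and their probabilities exceed those of the uniform law on their range by at most a polynomial factor (theorem 3).
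- For additive noise with nonincreasing probabilities, our time bound matches, up to logarithmic factors, the size of circuits that the perturbed networks can still evaluate (theorem 4).
- Identically distributed capacities that are bounded by six times their mean can leave the problem P-hard on average (theorem 5).

| algorithm | resources | time order | type |
|---|---|---|---|
| Shiloach and Vishkin [19] | $n$ processors | $n^2\log n$ | worst case |
| scaling and matching [6, 12, 14] | polynomial | $\log m\cdot\log(mC)$ | worst case, capacities at most $C$ |
| Karczmarz and Pilarski [10] | $\tilde O(mn)$ work | $\tilde O(m)$ | worst case |
| Sibeyn [20] | $n^2$ processors | $(\log C+\log^4n)\log n/\log(m/n)$ | average, random graphs |
| theorem 2 | polynomial | $\log^2m$ | average, every graph, smooth capacities |

We use many more processors than [20]. The passage from random graphs to all graphs has a precedent in the greedy maximal independent set, treated for random graphs in [5] and for every graph with a random order in [2].

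Several ingredients are borrowed. Saturation followed by proportional reduction is Sibeyn's idea. Arcs with large residuals are used as in Orlin [15, 16]. Lemma 1 is a form of a lemma of Goemans, reported by Radzik [17]. Lemma 3 is the threshold argument of the isolation lemma [14]. Beier and Vöcking [1] used that argument to show that $O(\log m)$ leading bits usually determine the optimum of a perturbed binary problem, such as the mincut. Here we must also produce an exact flow, allow ties, and handle laws whose leading bits are not random.

### 1.3 Networks and their scales

**Definition 2** *The number of scales $H(c)$ of a network is the largest $p$ for which there are cuts with positive surpluses $R_1,\dots,R_p$ satisfying $R_{i+1}\le R_i/m$ for all $i<p$. An edge is $\delta$-tied if it leaves some, but not all, of the cuts with surplus at most $\delta$.*

**Lemma 1** *Let $T$ be a set of edges and let $c'\in\mathbb R_{\ge0}^T$ have at most $k$ different entries. If $y_1,\dots,y_p\in\{-1,0,1\}^T$ satisfy $c'\cdot y_p>0$ and $c'\cdot y_i\ge m\,c'\cdot y_{i+1}$ for $i<p$, then $p\le4k+2$.*

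**Proof:** Merge the coordinates on which $c'$ is equal. We may then assume that the $y_i$ are integer vectors of dimension $k\le m$ and 1-norm at most $m$. The polyhedron
$$\{x\ge0:\ x\cdot y_p=1,\quad x\cdot(y_i-my_{i+1})\ge0\ \text{ for } i<p\}$$
contains a multiple of $c'$, so it has a vertex $x$. The coefficients are integers of absolute value at most $m^3$. By Cramer's rule the entries of $x$ are at most $k!\,m^{3k}\le m^{4k}$. Hence $m^{p-1}\le x\cdot y_1\le m^{4k+1}$. ∎

Every surplus has the form $c\cdot y$, where $y$ is the difference between the incidence vectors of the edges leaving the cut and of those leaving a mincut. So $H(c)\le4m+2$ for every network. The next bound is usually much better.

**Lemma 2** *Let $\mu\ge0$, $\delta>0$ and $|A|\le a$. Put $D=\sum_{e:\,c_e\notin A}|c_e-\mu|$, and let $\tau$ be the number of $\delta$-tied edges with $c_e\notin A$. Then*
$$H(c)\le15+12a+\log_m(1+2D/\delta)+4\tau .$$
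*If $\delta<1$, the term $4\tau$ may be omitted.*

**Proof:** Take a sequence of surpluses $R_i=c\cdot y_i$ as in definition 2. We count its terms in three ranges.

*Terms above $2D$.* Obtain $c'$ from $c$ by replacing all capacities outside $A$ by $\mu$. Then $|c'\cdot y_i-R_i|\le D$, so $R_i/2<c'\cdot y_i<3R_i/2$ in this range. In two steps $c'\cdot y_i$ drops by a factor of at least $m^2/3\ge m$. Lemma 1, applied to every second term with $k=a+1$, leaves room for at most $8a+12$ terms.

*Terms in $(\delta,2D]$.* There are at most $1+\log_m(1+2D/\delta)$.

*Terms at most $\delta$.* Here $y_i$ is supported on the $\delta$-tied edges, which have at most $a+\tau$ different capacities. Lemma 1 allows at most $4(a+\tau)+2$ terms. If $\delta<1$ there are none, because surpluses are integers. ∎

For independent capacities define
$$Q_e(\delta)=\max_{x\in\mathbb R}P(|c_e-x|\le\delta\text{ and }c_e\notin A).$$

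**Lemma 3** $E[\tau]\le\sum_eQ_e(\delta)$.

**Proof:** Fix all capacities except $c_e$. If $e$ leaves every cut or no cut, it is not tied. Otherwise let $\alpha+c_e$ be the least capacity of a cut that $e$ leaves, and let $\beta$ be the least capacity of the other cuts. Neither $\alpha$ nor $\beta$ depends on $c_e$. If $e$ is $\delta$-tied, then $\alpha+c_e$ and $\beta$ both lie in $[F,F+\delta]$. Hence $|c_e-(\beta-\alpha)|\le\delta$. ∎

## 2 The maxflow algorithm

Edges into $s$ or out of $t$ leave no cut, and in this section we delete them. The algorithm is given in figure 1. One pass through its loop is called a *round*.

```
Proc MaxFlow(c);
  f := 0;
  while some s-t path has only positive residuals do
    (f, ε) := Scale(f);          { now gap(f) ≤ ε }
    g := Saturate(f, ε);
    if 0 ≤ g ≤ c then
      f' := Balance(g);
      if val(f') > val(f) then f := f' fi
    fi
  od                             { now f is a maxflow }
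```

Figure 1: The main loop.

The three procedures have the following specifications, which are proved in sections 2.1–2.3. Each procedure takes $O(\log^2m)$ expected time and returns an integer vector.

**Lemma 4** *From an integer flow with gap $G>0$, Scale computes a flow $f$ and a number $\varepsilon$ such that $\mathrm{gap}(f)\le\varepsilon\le G/(8m^5)$.*

**Lemma 5** *Let $f$ be an integer flow with $\mathrm{gap}(f)\le\varepsilon$, and let $g$ be the result of Saturate. There is a cut with surplus $R\le4m^2\varepsilon$ such that either $R\ge\varepsilon$, or $g$ is a preflow with*
$$\mathrm{val}(g)-B(g)\ge F-2m^2R.$$

**Lemma 6** *From an integer preflow $g$, Balance computes a flow of value at least $\mathrm{val}(g)-B(g)$.*

They yield a bound for each individual network.

**Theorem 1** *On every network MaxFlow finds a maxflow within $H(c)+1$ rounds, and so in expected time $O((H(c)+1)\log^2m)$.*

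**Proof:** Let $G_j$ be the gap at the start of round $j$, and let $R_j$ be the surplus that lemma 5 provides in that round. Lemmas 4 and 5 give $R_j\le G_j/(2m^3)$.

If $R_j\ge\varepsilon$, then $G_{j+1}\le\varepsilon\le R_j$. Otherwise lemmas 5 and 6 apply. In both cases
$$G_{j+1}\le2m^2R_j.$$
So $R_j>0$ in every round except possibly the last, and $R_{j+1}\le G_{j+1}/(2m^3)\le R_j/m$. By definition 2, at most $H(c)$ rounds precede the last one. ∎

The networks with polylogarithmically many scales thus form a class in which every member is solved in polylog expected time. A mincut is obtained from the maxflow by one reachability computation. Taking averages gives the main theorem.

**Theorem 2** *Let an arbitrary directed graph have independent capacities satisfying (2), with $|A|\le a$. Then for every $\delta>0$*
$$T_{\rm av}=O\Big(\Big(1+a+\log_m(1+\sigma/\delta)+\sum_eQ_e(\delta)\Big)\log^2m\Big),\tag{4}$$
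*and the sum may be omitted if $\delta<1$. For $(a,\varphi)$-smooth capacities,*
$$T_{\rm av}=O((1+a+\log_m\varphi)\log^2m).$$
*In particular, smooth capacities give $T_{\rm av}=O(\log^2m)$.*

**Proof:** By (2), $E[D]\le m\sigma$. So (4) follows from theorem 1, lemmas 2 and 3, and the concavity of the logarithm.

For $(a,\varphi)$-smooth capacities take $\delta=\sigma/(m\varphi)$. If $\delta<1$ the sum is omitted. Otherwise (3) gives $Q_e(\delta)\le(2\delta+1)\varphi/\sigma\le3/m$. ∎

### 2.1 Scale

Let $\lambda$ be the largest number such that some $s$-$t$ path has all residuals at least $\lambda$. It is found by testing all residuals in parallel. The vertices that $s$ reaches over arcs with residual above $\lambda$ form a cut. With (1) this gives
$$\lambda\le G\le m\lambda .$$

Scale performs three steps.

1. Put $\Delta=\lceil\lambda/(8m^6)\rceil$ and $\varepsilon=m(\Delta-1)$.
2. Give each arc with residual $r$ the capacity $\lfloor\min(r,m\lambda)/\Delta\rfloor$, and find an integer maxflow for these capacities. They are at most $8m^7$, so theorem 6 applies.
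3. Add $\Delta$ times this flow to $f$.

**Proof of lemma 4:** The result is a flow, since no residual is exceeded. For every cut $U$, the capacity in step 2, multiplied by $\Delta$, is at least
$$\min(r_f(U),m\lambda)-m(\Delta-1)\ge G-\varepsilon .$$
So the value grows by at least $G-\varepsilon$. Finally $\varepsilon\le m\lambda/(8m^6)\le G/(8m^5)$. ∎

### 2.2 Saturate

Call an arc *wide* if its residual exceeds $4m\varepsilon$. A *candidate* is a cut that no wide arc leaves. By (1), every mincut is a candidate and every candidate has surplus at most $4m^2\varepsilon$.

To the wide arcs add auxiliary arcs $(v,s)$ and $(t,v)$ for all $v$. Write $u\leadsto v$ if $v$ can be reached from $u$ in the resulting graph. Then
$$u\not\leadsto v\iff\text{some candidate contains }u\text{ but not }v.\tag{5}$$
Indeed, no wide or auxiliary arc leaves a candidate. Conversely, if $u\not\leadsto v$, the vertices reachable from $u$ form a candidate.

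The strong components of this graph are called *classes*. By (5), $s$ and $t$ lie in different classes. The remaining classes are *internal*.

A path between two vertices of one class stays in that class. Hence internal classes are strongly connected by wide arcs alone. Likewise $s$ reaches its whole class over wide arcs, and the whole class of $t$ reaches $t$ over wide arcs. We make $s$ and $t$ the roots of their classes and choose a root in each internal class.

Saturate changes $f$ as follows.

1. For every edge $e=(u,v)$ between different classes, set the flow to $c_e$ if $u\not\leadsto v$, and to $0$ otherwise.
2. In each class, send the excess of every non-root vertex to the root, and supply its deficit from the root. Use an in-tree and an out-tree of wide arcs for this.

Step 1 saturates the edges leaving the class of $s$ and empties those entering it. So only deficits arise in that class, and an out-tree suffices. Similarly only excesses arise in the class of $t$. The procedure needs only transitive closure, breadth-first trees and sums.

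**Proof of lemma 5:** Let $R$ be the largest surplus of a candidate. We have seen that $R\le4m^2\varepsilon$. Assume that $R<\varepsilon$.

*The vector $g$ is a preflow.* By (1), every arc leaving a candidate has residual less than $2\varepsilon$. By (5), each change in step 1 equals the residual of such an arc. The excesses created therefore total at most $2m\varepsilon$, and so do the deficits. Step 2 sends at most $4m\varepsilon$ over any arc. The arcs it uses are wide and belong to edges that step 1 did not touch. Hence $0\le g\le c$.

*The imbalance is small.* Call an edge $e=(u,v)$ *loose* if $u\not\leadsto v$ and $v\not\leadsto u$. For such an edge (5) gives candidates $U,U'$ with $u\in U\setminus U'$ and $v\in U'\setminus U$. The quantity
$$\mathrm{cap}(U)+\mathrm{cap}(U')-\mathrm{cap}(U\cap U')-\mathrm{cap}(U\cup U')$$
is the total capacity of the edges between $U\setminus U'$ and $U'\setminus U$. It is at most $2(F+R)-2F$. So $c_e\le2R$ for every loose edge.

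Now let $U$ be any candidate. In $g$ all edges leaving $U$ are saturated, and all edges entering $U$ are empty or loose. Therefore
$$F-2mR\ \le\ \text{net flow of }g\text{ out of }U\ \le\ F+R.\tag{6}$$

The class of $s$ is a candidate, and all its vertices except $s$ are balanced. So $\mathrm{val}(g)\ge F-2mR$.

For an internal class $K$, let $U$ be the set of vertices reachable from $K$. Both $U$ and $U\setminus K$ are candidates. By (6), the total balance of $K$ is at most $(2m+1)R$ in absolute value, and all of it sits at the root. There are at most $m-2$ internal classes, so
$$\mathrm{val}(g)-B(g)\ge F-2mR-(m-2)(2m+1)R\ge F-2m^2R.\qquad∎$$

### 2.3 Balance

The proportional reductions of [20] are local, and their analysis uses the randomness of the graph. We obtain all reduction factors at once from two linear systems. The first removes the deficits and the second removes the excesses.

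**Proof of lemma 6:** For $v\ne s,t$ let $h_v$ be the larger of the inflow and the outflow of $g$ at $v$. Consider a backward random walk. At $v$ it takes the incoming edge $e$ with probability $g_e/h_v$, and it stops with the remaining probability. It also stops if $h_v=0$. Let $y_v$ be its probability of reaching $s$ from $v$. Then $y_s=1$ and
$$h_vy_v=\sum_{e=(u,v)}g_ey_u .$$
After the vertices from which the walk cannot reach $s$ are given $y_v=0$, this system is nonsingular.

Put $g'_e=y_ug_e$ for $e=(u,v)$. The balance of $g'$ at $v$ is $y_v\max(b_v(g),0)\ge0$. The outflow of $s$ is unchanged, so the inflow of $t$ is at least $\mathrm{val}(g)-B(g)$.

Next let $h'_v$ be the inflow of $g'$ at $v$. A forward walk takes the outgoing edge $e$ with probability $g'_e/h'_v$, and stops otherwise. Let $z_v$ be its probability of reaching $t$. Then $z_t=1$ and
$$h'_vz_v=\sum_{e=(v,u)}g'_ez_u ,$$
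and this system is solved in the same way. Put $g''_e=z_ug'_e$ for $e=(v,u)$. The last equation says that $g''$ is a flow. The inflow of $t$ is unchanged, and $0\le g''\le g$.

By the integrality of flow polytopes there is an integer flow between $\lfloor g''\rfloor$ and $\lceil g''\rceil$ of value at least $\mathrm{val}(g'')$. After subtracting $\lfloor g''\rfloor$, finding it is a flow problem with edge capacities $0$ or $1$ and supplies at most $m$ in absolute value. Theorem 6 applies. The two linear systems are solved exactly in $O(\log^2m)$ time. ∎

## 3 Extensions

We first add costs to the edges. Then we examine which requirements on the capacities are necessary. We end with undirected graphs.

### 3.1 Minimum-cost maxflow

**Theorem 3** *Let an arbitrary directed graph have capacities $c_e\in\{0,\dots,C\}$ and costs $w_e\in\{-W,\dots,W\}$, all independent. Suppose that*
$$P(c_e=x)\le\varphi/C\quad\text{and}\quad P(w_e=x)\le\varphi/W$$
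*for all $e$ and $x$, where $C,W\ge1$ and $\varphi=m^{O(1)}$ are given. Then a maxflow of minimum cost can be found with $T_{\rm av}=O(\log^2m)$.*

Add a return edge $(t,s)$ with infinite capacity and cost $-4mW$, unless the graph has no $s$-$t$ path. The task is now to find a circulation of minimum cost.

To every original capacity and cost add an independent uniform number from $(0,1/(2m))$, and call the results $\hat c_e$ and $\hat w_e$. Their densities are at most $2m\varphi/C$ and $2m\varphi/W$. The algorithm will need only $O(\log m)$ digits of each added number. Put
$$\gamma=W/N,\qquad\delta=C/N^2,$$
where $N=m^{O(1)}$ will be chosen later.

Let $x$ be an optimal vertex of the circulation polytope for $(\hat c,\hat w)$. An edge is *empty* if its flow is $0$, *full* if its flow equals its capacity, and *free* otherwise. The free edges form a forest, which contains the return edge if there is one. A *residual cycle* is a simple directed cycle of arcs with positive residuals, other than the two arcs of a single edge. A backward arc has the negated cost of its edge.

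The first lemma follows the isolation arguments of [4, 7].

**Lemma 7** *With probability at least $1-4m^2\varphi/N$, every residual cycle of $x$ costs more than $\gamma$.*

**Proof:** A residual cycle of cost at most $\gamma$ contains an original edge $e$ that is empty or full. Let $q(y)$ be the least total cost of the other edges in a circulation with flow $y$ on $e$. This function is convex and does not depend on $\hat w_e$.

Suppose $e$ is empty. Optimality gives $\hat w_e+q'(0+)\ge0$, and the cycle shows that $\hat w_e+q'(0+)\le\gamma$. If $e$ is full, then in the same way $0\le-\hat w_e-q'(\hat c_e-)\le\gamma$.

So $\hat w_e$ lies in one of two intervals of length $\gamma$ determined by the other data. Sum over $e$. ∎

We also need the free edges to stay away from both of their bounds, although the lower bounds are not random. Let $V_e(y)$ be the optimal cost when the capacity of the original edge $e$ is replaced by $y\ge0$. This function is convex and piecewise linear. Its nonzero slopes are costs of simple cycles, so all slopes lie in $[-6mW,0]$.

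Call $y$ a *kink* of $e$ if $y=0$ or the slope of $V_e$ jumps by more than $\gamma$ at $y$. An edge has at most $1+6mN$ kinks, and they do not depend on $\hat c_e$. Hence
$$P(\text{some }\hat c_e\text{ is within }\delta\text{ of a kink of }e)\le m\cdot7mN\cdot2\delta\cdot\frac{2m\varphi}{C}=\frac{28m^3\varphi}{N}.\tag{7}$$

**Lemma 8** *Give $e=(u,v)$ the capacity $y>0$, and take a circulation whose residual cycles all cost more than $\gamma$. If $e$ is full and no path of free edges joins $u$ and $v$, then $y$ is a kink of $e$.*

**Proof:** The circulation is optimal. Let $d$ denote the least cost of a residual path that avoids $e$. The left slope of $V_e$ at $y$ is $\hat w_e-d(u,v)$, which is less than $-\gamma$. The right slope is $\min(0,\hat w_e+d(v,u))$. If the right slope is $0$, we are done.

Otherwise the jump is $d(u,v)+d(v,u)$. This is the cost of a closed residual walk through $u$ and $v$. The walk uses an edge that is not free, and such an edge has only one arc with positive residual. Split the walk into simple cycles. The cycle containing that arc costs more than $\gamma$, and the others have nonnegative cost. ∎

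Call the data *good* if the conclusion of lemma 7 holds and the event in (7) does not occur. The data are good with probability at least $1-32m^3\varphi/N$.

**Lemma 9** *For good data, the ends of every full edge are joined in the forest, and every free original edge satisfies $\delta<x_e<\hat c_e-\delta$.*

**Proof:** The first claim follows from lemma 8, since no $\hat c_e$ is a kink.

Let $e$ be free, and lower its capacity to $x_e$. No residual arc is created, $e$ becomes full, and no other path of free edges joins its ends. By lemma 8, $x_e$ is a kink of $e$. Hence $x_e<\hat c_e-\delta$.

Suppose that $x_e\le\delta$. Removing $e$ splits its tree into two parts. By flow conservation, a second edge $e'$ with positive flow crosses the boundary of the first part. This edge is full, and the cycle that it closes with the forest contains $e$.

Push flow around that cycle in the direction that decreases $x_e$, keeping the capacity of $e'$ equal to its flow. Stop when a forest edge reaches a bound or the capacity of $e'$ reaches $0$. At most $\delta$ has then been pushed, and no residual arc has been created. The new capacity of $e'$ is a kink, either because it is $0$ or by lemma 8. This contradicts goodness. ∎

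**Proof of theorem 3:** Round the capacities $\hat c$ down to $\tilde c$, with errors at most $\delta/(4m)$. Round the costs with errors at most $\gamma/(2m)$. Units of size $C/m^{O(1)}$ and $W/m^{O(1)}$ suffice, and the return edge can be given a finite capacity that is never reached. Theorem 6 finds an optimal circulation $\tilde x$ for the rounded data. Assume that the data are good.

Decompose $x-\tilde x$ into cycles that agree with it in sign on every edge. The reverse of such a cycle is a residual cycle of $x$, so the cycle itself has negative rounded cost. As $\tilde x$ is optimal, the cycle uses the forward arc of an edge with $\tilde x_e=\tilde c_e$. The cycles through that edge have total weight $x_e-\tilde c_e\le\delta/(4m)$. Summing over the edges gives
$$\|x-\tilde x\|_\infty\le\delta/4 .$$

Since $0$ is a kink, all $\hat c_e$ exceed $\delta$. By lemma 9, an original edge is therefore empty in $x$ exactly if $\tilde x_e\le\delta/4$, and full exactly if $\tilde x_e\ge\tilde c_e-\delta/4$. So we can read off the forest and the full edges.

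For a full edge $e$, let $Z_e$ be the circulation that sends one unit over $e$ and back through the forest. A forest supports no nonzero circulation, so $x=\sum_{e\text{ full}}\hat c_eZ_e$. The algorithm computes
$$f=\sum_{e\text{ full}}c_eZ_e .$$
This integer circulation differs from $x$ by less than $1/2$ on every edge. Thus $-1<f_e<c_e+1$, and $f$ is feasible. Every residual cycle of $f$ is also one of $x$. Its original cost is an integer greater than $-1/2$, and so is nonnegative. Hence $f$ is optimal.

We test $f$ for feasibility and for negative residual cycles. If the construction or a test fails, we run a sequential polynomial time algorithm. Choose $N$ to be at least $32m^3\varphi$ times the running time of that algorithm. Failures then contribute $O(1)$ to the average time. All other steps take $O(\log^2m)$ expected time. ∎

### 3.2 Requirements on the capacities

#### 3.2.1 A network that evaluates a circuit

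Evaluating a monotone circuit is P-complete. As in [8], we simulate it with geometrically decreasing capacities. We need a version in which their exact values are irrelevant.

Take a circuit with $k$ gates of fan-in two and constant inputs. Represent *true* by $s$, *false* by $t$, and each gate by a vertex. A gate $v$ with inputs $p,q$ gets three edges, in this order:

- $(p,v),\ (q,v),\ (v,t)$ if it is an OR gate;
- $(v,p),\ (v,q),\ (s,v)$ if it is an AND gate.

Taking the gates in topological order numbers the edges $1,\dots,3k$.

**Lemma 10** *If $c_i\ge2c_{i+1}>0$ for all $i<3k$, then the only mincut is the set $U^*$ consisting of $s$ and the true gates.*

**Proof:** Let $U$ be another cut, and let $v$ be the first gate on which $U$ and $U^*$ differ. Each edge of an earlier gate leaves both cuts or neither.

If $v$ is a true OR gate or a false AND gate, then one of its first two edges leaves $U$, and neither of them leaves $U^*$. If $v$ is a false OR gate or a true AND gate, then its first two edges leave neither cut, and its third edge leaves only $U$.

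So the first edge on which the cuts differ leaves $U$. Its capacity exceeds the sum of all later capacities. ∎

It follows that *relative* noise does not help. Capacities that decrease with ratio $2\Lambda^2$ still satisfy the lemma after each is multiplied by any factor in $[1/\Lambda,\Lambda]$.

Below we replace edge $i$ by a two-terminal series-parallel network. Lemma 10 then describes every mincut on the original vertices, with $c_i$ taken to be the maxflow value of that network.

#### 3.2.2 The amount of noise

Let $\xi$ be a random variable on $\{0,\dots,C\}$ with $P(\xi=0)\ge P(\xi=1)\ge\cdots$. A *perturbed network* consists of an arbitrary graph and arbitrary capacities in $\{0,\dots,C\}$, to which independent copies of $\xi$ are added. Define
$$\kappa=\min\Big\{\log_2C,\ \min_{j=0,1,2,\dots}\big(j+m\,P(\xi\le C2^{-j})\big)\Big\}.$$

**Theorem 4** *For every such noise law the following hold.*

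1. *MaxFlow solves every perturbed network with $T_{\rm av}=O((\kappa+1)\log^2m)$.*
2. *Let $6k\ln(100k)\le\kappa$. From a monotone circuit with $k$ gates one can construct, in $O(\log m)$ time, a network of size at most $m$ with capacities in $\{0,\dots,C\}$. After perturbation, with probability at least $0.9$, each of its mincuts gives the values of all gates.*

**Proof:** For part 1 use (4) with $a=\mu=0$ and $\sigma=2C$. As the probabilities are nonincreasing, $Q_e(\delta)\le P(\xi\le2\delta)$. The choices $\delta=1/2$ and $\delta=C2^{-j-1}$ give the terms in the definition of $\kappa$.

For part 2 put $u=\lfloor C2^{-6k}\rfloor$. Since $6k\le\kappa\le\log_2C$, we have $u\ge1$. Taking $j=6k$ in the definition of $\kappa$ gives
$$P(\xi\le u)\ge(\kappa-6k)/m .$$
Taking $j=0$ gives $\kappa\le m$.

Replace edge $i$ of the circuit network by a path of $\lfloor m/(3k)\rfloor\ge m/(6k)$ edges, each of capacity $u4^{3k-i}$. The probability that the noise exceeds $u$ on all edges of a given path is at most
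$$\exp\big(-(\kappa-6k)/(6k)\big)\le3/(100k).$$
So with probability at least $0.9$ this happens on none of the $3k$ paths. In that case $u4^{3k-i}\le c_i\le2u4^{3k-i}$ for every $i$, and lemma 10 applies. ∎

Given the noise, an algorithm with average time $T$ on perturbed networks therefore evaluates circuits with $\Omega(\kappa/\log\kappa)$ gates in time $O(T+\log^2m)$, with constant success probability. Improving part 1 by more than logarithmic factors would give a corresponding parallel speedup, with $m^{O(1)}$ processors, for all circuits of that size. If $\kappa\ge m^{\Omega(1)}$ and the noise can be sampled in polylog time, then polylog average time would imply $\mathrm P\subseteq\mathrm{RNC}$.

#### 3.2.3 Identically distributed capacities

Sibeyn's condition on the capacity law bounds the ratio between its maximum and its mean. On arbitrary graphs this is not enough. Let $Z$ be exponentially distributed with mean $1$, and put
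$$X=\lceil2^{\,m-1/Z}\rceil .$$
This is the $m$-bit version of the fixed random variable $2^{-1/Z}$, which has a density on $(0,1)$. We have $X\le2^m<6E[X]$, because $P(Z\ge1)>1/3$.

**Theorem 5** *From a monotone circuit with $k$ gates one can construct, in logarithmic space, a graph with $m=k^{O(1)}$ edges and the following property. If its capacities are independent copies of $X$, then with probability at least $0.9$ each mincut gives the values of all gates.*

**Proof:** We use the amplifier $\psi$ and its fixed point $p^*$ from lemma 12. Put $\alpha=-\ln p^*$, so that $0.48<\alpha<0.5$.

For $1\le i\le3k$, the numbers
$$\exp\Big(-\frac{\alpha i}{i-1/4}\Big)\quad\text{and}\quad\exp\Big(-\frac{\alpha i}{i+1/4}\Big)$$
lie below and above $p^*$, respectively, at distance $\Omega(1/k)$. Choose $d\ge1$ with $d=O(\log(2k))$ such that the $d$-th iterate $\psi^{(d)}$ maps them to within $1/(60k)$ of $0$ and of $1$. Put $L=d+2$.

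The replacement for edge $i$ starts as a path with $iL$ edges. We then apply the following operation $d$ times: take four copies of the current network, join them in series in pairs, and join the two pairs in parallel.

Let $Y_i$ be the maximum, over the paths through this network, of the least $Z$-value on the path. Then
$$P(Y_i>z)=\psi^{(d)}\big(\exp(-iLz)\big).$$
By the choice of $d$, with probability at least $0.9$ we have for all $i$
$$L(i-\tfrac14)/\alpha\ \le\ 1/Y_i\ \le\ L(i+\tfrac14)/\alpha .\tag{8}$$
The total number of edges satisfies $m\ge12kL$, so (8) implies $1/Y_i\le m$.

Series composition takes the minimum of two maxflow values, and parallel composition takes their sum. By induction on $d$, the value $c_i$ lies between $\lceil2^{m-1/Y_i}\rceil$ and $2^d$ times this number. Hence
$$2^{m-1/Y_i}\le c_i\le2^{d+1}\,2^{m-1/Y_i}.$$
Together with (8) this gives $c_i/c_{i+1}\ge2^{L/(2\alpha)-d-1}\ge2$. Lemma 10 applies. ∎

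Exponentials and logarithms can be approximated to polynomially many bits in polylog time [18], so $X$ can be sampled with negligible error. Proposed gate values can be checked in parallel. Polylog average time on all graphs for this one law would therefore imply $\mathrm P\subseteq\mathrm{RNC}$.

### 3.3 Undirected graphs

Replace each undirected edge by two opposite edges of the same capacity. This preserves all cut capacities, so theorem 1 applies. The two copies are not independent. However, lemmas 2 and 3 can be applied to the undirected edges themselves, with "leaves" read as "crosses". Theorem 2 therefore holds for undirected graphs as well.

## 4 Conclusion

With smooth random capacities, an exact maxflow can be computed in $O(\log^2m)$ average time on every graph. The same holds for minimum-cost maxflow under the conditions of theorem 3. For maxflow the time is governed by the number of scales among the cut surpluses. For additive noise with nonincreasing probabilities, the resulting bound is matched up to logarithmic factors by a reduction from circuit evaluation.

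Two questions remain open. The first is whether the number of processors can be brought down to the $n^2$ of [20]. The second is whether theorem 3 holds with random capacities and arbitrary binary costs.

## A Background results

### A.1 Parallel subroutines

The following tasks take $O(\log^2m)$ time on our machine: transitive closure, breadth-first trees, the detection of negative cycles, arithmetic on numbers of $m^{O(1)}$ bits, and the exact solution of nonsingular rational linear systems of polynomial size (see [3] for the algebraic tasks).

**Theorem 6** ([12, 14]) *Consider a feasible minimum-cost flow problem with $O(m)$ vertices and edges, whose capacities, supplies and costs are integers of absolute value $m^{O(1)}$. An optimal integer solution can be found without error in $O(\log^2m)$ expected time with $m^{O(1)}$ processors.*

This form is obtained by the standard reduction to a transportation problem, followed by splitting vertices into unit copies. The result is a minimum-weight perfect matching problem with polynomial size and weights, which [14] solves with probability at least $1/2$. A test for negative residual cycles verifies the answer. This is the only place where MaxFlow tosses coins.

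### A.2 Probability theory

A law on the nonnegative integers is *log-concave* if its support is an interval and $P(x)^2\ge P(x-1)P(x+1)$ for all $x$. Conditioning on the permitted number of bits preserves this property.

**Lemma 11** *Independent capacities with a common log-concave law are $(0,72)$-smooth.*

**Proof:** Let $\mu$ be a mode, let $p=P(\mu)$, and put $\ell=\lceil2/p\rceil\le3/p$. The probabilities do not increase away from $\mu$, so $P(\mu\pm\ell)\le1/\ell\le p/2$. Log-concavity gives $P(\mu\pm j\ell)\le p2^{-j}$. Hence
$$E|c_e-\mu|\le2\sum_{j\ge0}(j+1)\ell^2p2^{-j}=8\ell^2p\le72/p .$$
Take $\sigma=72/p$. ∎

The last lemma is the amplification method of Moore and Shannon [13], with the function used by Valiant [22].

**Lemma 12** *Let $\psi(p)=1-(1-p^2)^2$, $p^*=(\sqrt5-1)/2$ and $0<\eta<1/4$. After $O(\log(1/\eta))$ iterations of $\psi$, every $p\in[0,p^*-\eta]$ is below $\eta$ and every $p\in[p^*+\eta,1]$ is above $1-\eta$.*

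**Proof:** The function $\psi$ is increasing on $[0,1]$. It satisfies $\psi(p)<p$ on $(0,p^*)$ and $\psi(p)>p$ on $(p^*,1)$. As $\psi'(p^*)>3/2$, the distance from $p^*$ grows geometrically until it exceeds a constant. A constant number of further steps brings the value within $1/8$ of $0$ or $1$. From then on the distance to that point is at least halved in each step, because $\psi(p)\le2p^2$ and $1-\psi(p)\le4(1-p)^2$. ∎

## References

[1] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 2006.

[2] G. Blelloch, J. Fineman, J. Shun. Greedy sequential maximal independent set and matching are parallel on average. *SPAA*, 2012.

[3] A. Borodin, S. Cook, N. Pippenger. Parallel computation for well-endowed rings and space-bounded probabilistic machines. *Information and Control* 58, 1983.

[4] T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin, C. Rösner. Smoothed analysis of the successive shortest path algorithm. *SIAM J. Comput.* 44, 2015.

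[5] D. Coppersmith, P. Raghavan, M. Tompa. Parallel graph algorithms that are efficient on average. *Information and Computation* 81, 1989.

[6] H. Gabow. Scaling algorithms for network problems. *J. Comput. System Sci.* 31, 1985.

[7] D. Gamarnik, D. Shah, Y. Wei. Belief propagation for min-cost network flow: convergence and correctness. *Operations Research* 60, 2012.

[8] L. Goldschlager, R. Shaw, J. Staples. The maximum flow problem is log space complete for P. *Theoret. Comput. Sci.* 21, 1982.

[9] D. Hochbaum. An exact sublinear algorithm for the max-flow, vertex disjoint paths and communication problems on random graphs. *Operations Research* 40, 1992.

[10] A. Karczmarz, P. Pilarski. Strongly polynomial parallel maximum flow revisited. *ESA*, 2026. arXiv:2608.12171.

[11] R. Karp, R. Motwani, N. Nisan. Probabilistic analysis of network flow algorithms. *Math. Oper. Res.* 18, 1993.

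[12] R. Karp, E. Upfal, A. Wigderson. Constructing a perfect matching is in Random NC. *Combinatorica* 6, 1986.

[13] E. Moore, C. Shannon. Reliable circuits using less reliable relays. *J. Franklin Inst.* 262, 1956.

[14] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.

[15] J. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research* 41, 1993.

[16] J. Orlin. Max flows in O(nm) time, or better. *STOC*, 2013.

[17] T. Radzik. Newton's method for fractional combinatorial optimization. *FOCS*, 1992.

[18] J. Reif. Logarithmic depth circuits for algebraic functions. *SIAM J. Comput.* 15, 1986.

[19] Y. Shiloach, U. Vishkin. An O(n² log n) parallel max-flow algorithm. *J. Algorithms* 3, 1982.

[20] J. F. Sibeyn. A pseudo-polylog average time parallel maxflow algorithm. Technical Report RUU-CS-90-17, Utrecht University, 1990.

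[21] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.

[22] L. Valiant. Short monotone formulae for the majority function. *J. Algorithms* 5, 1984.
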